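# Relativistic gas, entropy and billiards with randomly vibrating walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ideal gas of finitely many relativistic particles is kept in a bounded container with smooth boundary, of any shape and any dimension. The wall moves in independent, identically distributed cycles, each longer than the time that light needs to cross the container. We assume that the law of a cycle is nondegenerate. An example is a suitable Gaussian law conditioned on an arbitrarily small neighbourhood of rest.

We prove that the energy grows exponentially for almost every wall motion and almost every initial state. We also prove that the Gibbs entropy of the density averaged over the wall motions grows at least linearly, for every bounded initial density. Nothing is assumed about the billiard in the container at rest. For homothetic pulsations of a star-shaped container with finite mean acceleration, the entropy of a Newtonian gas of initially bounded energy grows at most logarithmically. The main step is to show that no probability distribution of light rays evolves independently of the motion of the wall.

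**Keywords:** relativistic billiard, nonequilibrium gas, Gibbs entropy, Fermi acceleration, spectral gap.

## 1. Introduction

Poincaré [1] studied point particles in a box in order to see how the growth of entropy could follow from mechanics. Fermi [2] argued that relativistic particles reflected by randomly moving obstacles gain energy exponentially fast. Pustyl'nikov [3] joined the two ideas in the theory of generalized billiards. In that model the boundary stays in place, but a particle is reflected as though the boundary had a prescribed normal velocity $V$. The model approximates a billiard with moving walls. Its central thesis is that relativity supplies a mechanism of entropy growth which Newtonian mechanics lacks.

In a general domain this thesis has been confirmed for monotone action, $V\ge V_0>0$, when every collision heats the gas [4]. A pulsating wall also recedes, and for such action the results concern two integrable containers: the parallelepiped [3], [4] and the ball, treated by Pustyl'nikov and Deryabin [5]. The theorem for the ball assumes that $V$ is periodic, that the diameter is nonresonant, and that

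$$\int\log\frac{1+V(t)}{1-V(t)}\,dt>0,$$

the integral being taken over a period. This condition selects a direction of time. The particles must also start near the centre with speed close to that of light.

Here we consider an arbitrary smooth container and almost every initial state. Grazing trajectories can then no longer be avoided, and the generalized reflection law with $V<0$ may direct them out of the domain. We therefore return to walls that really move. Each wall motion preserves the phase volume, so the Gibbs entropy can grow only if the ensemble includes the motion of the wall as well as the initial state. We let the wall perform independent cycles with a common law. A cycle lasts longer than the time that light needs to cross the container, and its law is nondegenerate in the sense of Section 3. The vibration may be arbitrarily small, and its law may be invariant under time reversal.

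Under these assumptions, our main result (Theorem 6.1) says that **the energy of almost every particle grows exponentially almost surely, and the Gibbs entropy of the ensemble grows at least linearly.** The particles may be massive or massless. The container need not be convex, and its classical billiard may be integrable, chaotic or mixed. A suitable finite collection of cycles already suffices, if a set of initial states of finite volume is excluded (Theorem 6.2). For the same container and the same wall motion, the Newtonian entropy can be $O(\log t)$ (Proposition 3.2). We do not treat periodic motion, and the proof gives no explicit value of the rates.

The closest results for moving walls are one-dimensional. De la Llave and Petrov [6] related the exponential amplification of light between periodically moving mirrors to circle maps. Wen, Gu, Vishwanath and Fan [7] deduced the heating of randomly driven conformal field theories from Furstenberg's theorem on random matrices. For Newtonian billiards, exponential acceleration has been derived from an adiabatic theory of non-ergodic containers [8] and proved for special tables with moving slits [9]. Random walls of other kinds appear in [10], [11]. We know of no earlier theorem on almost sure exponential acceleration by a moving wall in an arbitrary container.

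Our proof starts from the notion, introduced in [5], of a universal measure, which is invariant for every action of the boundary. We show that a probability measure of this kind cannot exist on light rays (Section 4), and deduce a spectral gap on the phase space (Section 5). The general passage from the absence of invariant measures to exponential growth is classical. It goes back to Kesten [12], Furstenberg [13] and Guivarc'h [14]; see Avez [15] for entropy and Baxendale [16] for random diffeomorphisms. Here the phase space is not compact, the maps are singular, and the number of collisions in a cycle is unbounded. We deal with this by using limits of trajectories, in the spirit of Melrose and Sjöstrand [17] and Schatzman [18]. The argument by contradiction with a limit measure resembles Lebeau's treatment of damped waves [19].

## 2. Relativistic billiards with moving walls

Let $\Pi\subset\mathbb R^d$, $d\ge1$, be a bounded domain with $C^\infty$ boundary $\Gamma$. Fix smooth coordinates $(\gamma,r)\in\Gamma\times(-2r_0,2r_0)$ on a neighbourhood of $\Gamma$, with $r=0$ on $\Gamma$ and $r>0$ in $\Pi$. The speed of light is $1$.

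Fix $T>0$. Let $\mathcal F$ be the Fréchet space of smooth functions $f(\gamma,t)$ on $\Gamma\times\mathbb R$ that vanish for $t\notin(0,T)$. We call $f\in\mathcal F$ a *cycle* if $|f|<r_0$ and the wall $r=f(\gamma,t)$ has normal speed less than $1$. This is a $C^1$-open condition.

Write $\mathbf x=(t,x)$, and let $\langle\cdot,\cdot\rangle$ be the Minkowski product of signature $(-,+,\dots,+)$. A vector $w$ is *causal* if $w^0>0$ and $\langle w,w\rangle\le0$. The wall sweeps out a hypersurface $W$ in space-time. Choose a smooth function $\varphi$ that equals $r-f$ near $W$, is positive inside the container and negative outside, and is constant for large $|x|$. Put

$$\nu=(-\partial_t\varphi,\nabla_x\varphi).$$

Then $\langle\nu,w\rangle=d\varphi(w)$, and $\langle\nu,\nu\rangle>0$ on $W$. For a nearby cycle $f+\xi$ we may use the function $\varphi-\xi$, with $\xi$ smoothly extended.

A particle of mass $m\ge0$ has phase space $Z=\Pi\times\mathbb R^d$ with volume $dx\,dp$. Its energy is $E=\sqrt{m^2+|p|^2}$ and its velocity is $p/E$. At the wall, the vector $w=(E,p)$ changes by the law

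$$w^+=w^--2\frac{\langle w^-,\nu\rangle}{\langle\nu,\nu\rangle}\,\nu. \tag{1}$$

This is the mirror reflection in the rest frame of the wall. It is a Lorentz transformation that preserves the direction of time.

We shall need limits of trajectories. A *ray* of the cycle $f$ is a Lipschitz curve $x:[0,T]\to\mathbb R^d$ such that $\varphi(\mathbf x(t))\ge0$ and

$$\dot{\mathbf x}=w/w^0,\qquad dw=\nu\,d\lambda,\qquad \langle w,w\rangle=\mathrm{const}. \tag{2}$$

Here $w$ is a function of bounded variation with causal one-sided limits, and $\lambda$ is a finite nonnegative measure carried by the *contact set* $\{t\in(0,T):\varphi(\mathbf x(t))=0\}$. A ray with $|\dot x|=1$ is a *light ray*. Put

$$q=\langle w,\nu\rangle,\qquad a=-\varphi''(w,w),\qquad d\sigma=dt/w^0,$$

where $\varphi''$ is the space-time Hessian. Along a ray,

$$d\varphi=q\,d\sigma,\qquad dq=-a\,d\sigma+\langle\nu,\nu\rangle\,d\lambda. \tag{3}$$

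At a contact we have $q^-\le0\le q^+$. Together with the constancy of $\langle w,w\rangle$, this gives $q^+=-q^-$ and the law (1). We call a contact a *collision* if $q^-\ne0$, and a *gliding contact* if $q^-=0$ and $a>0$. The atoms of $\lambda$ are exactly the collisions. Away from the contact set a ray is straight.

**Proposition 2.1.** *There is a constant $C$, depending only on the cycle, such that every ray normalized by $w^0(0+)=1$ satisfies*

$$C^{-1}\le w^0\le C,\qquad \lambda((0,T))\le C. \tag{4}$$

*The set $\mathcal R_f$ of all rays is compact in the uniform topology. If a sequence of rays converges uniformly, then along a subsequence the velocities converge almost everywhere.*

**Proof.** Let $e=(1,0,\dots,0)$. Its projection $\bar e=e-\langle e,\nu\rangle\nu/\langle\nu,\nu\rangle$ is timelike, future directed and tangent to $W$. Patch $\bar e$ with $e$ to obtain a future directed timelike field $X$ tangent to $W$.

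The quantity $K=-\langle w,X\rangle$ is comparable to $w^0$. The measure $\lambda$ does not contribute to $dK$, so $|\dot K|\le CK$. This gives the first estimate. Since $q$ and $a$ are now bounded, the second follows by integrating (3).

Given a sequence of normalized rays, pass to a subsequence along which $x_n\to x$ uniformly, the vectors $w_n(0+)$ converge, and $\lambda_n\to\lambda$ weakly on $[0,T]$. Then $\int\varphi(\mathbf x)\,d\lambda=0$. The functions $w_n$ converge outside the atoms of $\lambda$, and the limit satisfies (2) on $(0,T)$. □

**Proposition 2.2.** *For almost every initial state, the trajectory meets the wall finitely many times in $[0,T]$, and all these meetings are collisions. The resulting map $F_f:Z\to Z$ over the cycle is invertible modulo null sets and preserves volume.*

**Proof.** Regard $dx\,dp$ as a measure on free motions. If a free motion is labelled by a transversal intersection with $W$, this measure becomes the flux measure

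$$|q|\,\langle\nu,\nu\rangle^{-1/2}\,\frac{dp}{E}\,dS,$$

where $dS$ is the induced volume on $W$. The reflection (1) preserves $|q|$ and the Lorentz invariant measure $dp/E$. So each collision acts as a volume preserving local diffeomorphism. By Sard's theorem, the free motions tangent to $W$ form a null set. Hence so do the trajectories that become tangent after finitely many collisions.

Consider the collision states that are followed by infinitely many successive collisions, all in $[0,T]$ and with energy below a given bound. They form a set of finite flux measure. The passage to the next collision maps this set injectively into itself, preserves the measure and strictly increases $t$. The set is therefore null. The proof of (4) bounds the energy along any initial part of a trajectory, so this covers all accumulations of collisions. Invertibility follows by reversing time. □

Trajectories of the kind described in Proposition 2.2 depend continuously on the cycle and on the initial state. Thus $F_f(z)$ is jointly measurable in $(f,z)$.

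**Proposition 2.3.**

1. *Near a gliding contact, in both directions of time, a ray lies in $W$ and is a geodesic of the induced metric.*
2. *If a ray has no collisions, then $\langle\nu,\nu\rangle\,d\lambda=a\,d\sigma$ on its contact set.*

**Proof.** Near a gliding contact we have $a\ge a_0>0$. Consider $L=q^2/2+a\varphi\ge0$. Since $q^++q^-=0$ at every contact, (3) gives $d(q^2/2)=-aq\,d\sigma$. Hence

$$dL=\varphi\,da=-\varphi\,\varphi'''(w,w,w)\,d\sigma,$$

because $w$ is locally constant where $\varphi>0$. So $|dL/d\sigma|\le CL$. As $L=0$ at the gliding contact, $L$ vanishes nearby. The ray therefore lies in $W$, and by (2) and (3) its acceleration $dw/d\sigma$ equals the normal vector $a\nu/\langle\nu,\nu\rangle$. This proves the first statement.

If there are no collisions, $q$ is continuous and vanishes on the contact set. The derivative of a continuous function of bounded variation vanishes, as a measure, on each level set. The second statement now follows from (3). □

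## 3. Random walls and the Gibbs entropy of a Newtonian gas

Let $\mathcal F_0\subset\mathcal F$ be the subspace of functions that depend only on $t$. It describes uniform pulsations, the analogue of the action $V(t)$ in [5].

Call a countable $\mathbb Q$-linear subspace $\mathcal D$ of $\mathcal F$ (or of $\mathcal F_0$) *ample* if it has the following property. For every open interval $J\subset(0,T)$, each element of $\mathcal F$ (or of $\mathcal F_0$) with support in $\Gamma\times J$ is a $C^2$-limit of elements of $\mathcal D$ with support in $\Gamma\times J$. Such subspaces exist by separability. We consider two cases.

- **(A) General vibrations.** $\mathcal D$ is ample in $\mathcal F$, and $\mathcal U$ is a nonempty set of cycles that is open in $\mathcal F$.
- **(B) Uniform pulsations.** $\mathcal D$ is ample in $\mathcal F_0$, and $\mathcal U$ is a nonempty set of cycles that is open in $\mathcal F_0$ for the $C^1$ norm.

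In either case, a set $\mathcal C=(f+\mathcal D)\cap\mathcal U$ with $f\in\mathcal U$ is called a *rich family*. It is countable. For $g\in\mathcal C$ and $\xi\in\mathcal D$, it contains $g+s\xi$ for all small rational $s$.

**Definition.** A Borel probability measure $\mu$ on the set of cycles is *nondegenerate* if there are $\mathcal D,\mathcal U$ as in (A) or (B), and a Borel probability measure $\mu_0$ on $\mathcal F$ or $\mathcal F_0$ respectively, such that:

- translations by elements of $\mathcal D$ preserve the null sets of $\mu_0$;
- $\mu_0(\mathcal U)>0$, and the restriction of $\mu_0$ to $\mathcal U$ is absolutely continuous with respect to $\mu$.

**Example.** Let $\xi_1,\xi_2,\dots$ span an ample subspace. Choose $c_j>0$ with $c_j\|\xi_j\|_{C^j}\le2^{-j}$. Let $\mu_0$ be the law of $\sum c_j\eta_j\xi_j$, where the $\eta_j$ are independent standard Gaussian variables. Conditioning $\mu_0$ on any neighbourhood $\mathcal U$ of zero as in (A) or (B) gives a nondegenerate law. Every $C^k$ norm has finite mean under this law. If $\mathcal U$ and the list $c_j\xi_j$ are invariant under $t\mapsto T-t$, then so is the law.

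Nondegeneracy is used only through the following fact.

**Proposition 3.1.** *If $\mu$ is nondegenerate, every Borel set $\mathcal G$ with $\mu(\mathcal G)=1$ contains a rich family.*

**Proof.** The set $\mathcal U\setminus\mathcal G$ is $\mu_0$-null, and so is the countable union $(\mathcal U\setminus\mathcal G)+\mathcal D$. Choose $f\in\mathcal U$ outside this union. □

Now let the wall perform independent cycles $f_1,f_2,\dots$ with law $\mu$, one after another. A gas of $N$ non-interacting particles has phase space $Z^N$, and all its particles meet the same wall. Its initial state has a bounded density $\psi$ and is independent of the cycles. Let $\psi_n$ be the density of its state at time $nT$. The *Gibbs entropy* is

$$H_n=-\int_{Z^N}\psi_n\log\psi_n .$$

For one particle $\psi_n=P^n\psi$, where

$$U_f\psi=\psi\circ F_f^{-1},\qquad P\psi=\int U_f\psi\,d\mu(f).$$

The operators $U_f$ are unitary on $L^2(Z)$. For $N$ particles we have $\psi_n=P_N^n\psi$, where $P_N$ is defined in the same way from $F_f\times\dots\times F_f$.

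Choose $\Lambda\ge1$ with $\psi\le\Lambda$. Then $\psi_n\le\Lambda$, and

$$H_n+\log\Lambda=\int\psi_n\log(\Lambda/\psi_n). \tag{5}$$

The integrand is a nonnegative concave function of $\psi_n$. So $H_n\in(-\infty,+\infty]$ is well defined, and it is nondecreasing by Jensen's inequality. This much holds in Newtonian mechanics too. The two theories differ in the rate of growth.

Suppose that $\Pi$ is star-shaped about the origin, with the radial direction transversal to $\Gamma$. Use the coordinates $x=(1-r)\gamma$, with $r_0<1/2$. A cycle $f\in\mathcal F_0$ is then the homothetic pulsation $(1-f(t))\Pi$.

**Proposition 3.2.** *Let $\mu$ be carried by such pulsations, and let $\int_0^T|\ddot f|\,dt$ have finite mean. For a Newtonian gas whose initial density is bounded and has bounded support, the energy at time $nT$ is almost surely $O(n^2)$, and $H_n\le Nd\log n+C$ for $n\ge1$.*

**Proof.** Take unit mass, and put $\varrho=1-f$ and $Y=\varrho p-\dot\varrho x$. At the wall, $Y/\varrho$ is the velocity relative to the wall, so collisions preserve $|Y|$. Between collisions $\dot Y=-\ddot\varrho x$. This bounds the energy during a cycle, and the proof of Proposition 2.2 applies with Galilean invariance in place of Lorentz invariance.

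At the ends of a cycle $Y=p$. Therefore

$$|p(nT)|\le|p(0)|+C\sum_{k\le n}\int_0^T|\ddot f_k|\,dt .$$

The right side is $O(n)$ both almost surely and in mean. Apply the Gibbs inequality $H_n\le-\int\psi_n\log\tilde\psi$ to the probability density $\tilde\psi=c\,n^{-Nd}\exp(-\sum_i|p_i|/n)$. □

## 4. Universal measures on rays

Let $\mathcal C$ be a rich family. A *universal measure* is a collection of probability measures $M^g$ on $\mathcal R_g$, $g\in\mathcal C$, with the following property.

> Suppose that $g-g'$ is supported in $\Gamma\times(t_0,t_1)$, where $0<t_0<t_1<T$. Then $x|_{[0,t_0]}$ has the same law under $M^g$ and $M^{g'}$, and so does $x|_{[t_1,T]}$.

In other words, a temporary change in the motion of the wall leaves no trace in the distribution of rays. Nothing is required of the joint law of the two restrictions.

**Theorem 4.1.** *For every universal measure and every $f\in\mathcal C$, $M^f$-almost every ray has no collisions.*

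**Proof.** For a causal vector $w$ at a point of $W$, let $\bar w$ be its projection to the tangent space of $W$. This is the mean of $w$ and its reflection, so $\bar w^0\ge w^0/2$. Put

$$u=\frac{|q|}{\bar w^0},\qquad \beta=\frac{\bar e^{\,0}}{\langle\nu,\nu\rangle}.$$

The number $u$ depends only on the direction of $w$ and is preserved by reflection. We have

$$\bar w^0=-\langle\bar w,\bar e\rangle,\qquad -\langle\bar e,\bar e\rangle=\bar e^{\,0},\qquad -\langle\bar w,\bar w\rangle\ge q^2/\langle\nu,\nu\rangle.$$

The reverse Cauchy–Schwarz inequality therefore gives

$$1-\beta u^2\ge0. \tag{6}$$

*A test function.* Fix $u_0>0$. By a line we mean a straight space-time line with causal direction. There is $\tau>0$ such that, on every line meeting $W$ with $u\ge u_0/4$, the derivative $d\varphi/dt$ stays uniformly away from zero for a time $2\tau$ before and after the meeting. Take an interval $J=(t_0,t_1)$ of length less than $\tau$, with $0<t_0<t_1<T$.

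Let $b_2\in C_c^\infty(J)$. Let $\theta$ be a smooth nondecreasing function that vanishes for $u\le u_0$ and is positive for $u>u_0$. If a line $\ell$ crosses $W$ inwards at a time $t\in J$ with $u>u_0$, put

$$G(\ell)=b_2(t)\,\theta(u).$$

Such a crossing is unique. On all other lines put $G=0$.

Let $O$ be the set of lines that cross $W$ outwards at a time in $J$ with $u>u_0/2$. Take $\xi\in\mathcal D$ supported in $\Gamma\times J$. For small $s$, each $\ell\in O$ meets the wall of $f+s\xi$ exactly once during $J$, and does so transversally. Let $G_s(\ell)$ be the value of $G$ on the reflected line, and put $G_s=0$ outside $O$. This function is smooth in $s$, with derivatives bounded uniformly in $\ell$.

For a ray of $f+s\xi$, let $\ell_-$ be its left tangent line at $t_0$, and $\ell_+$ its right tangent line at $t_1$. We claim that, for small $s$,

$$G(\ell_+)=G_s(\ell_-). \tag{7}$$

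If $\ell_-\in O$, the ray follows $\ell_-$, collides once, and follows the reflected line until $t_1$. So (7) holds. If $G(\ell_+)\ne0$, the same argument in reversed time shows that $\ell_-$ is the reflection of $\ell_+$. Then $\ell_-$ crosses $W$ at a time within $O(s)$ of the support of $b_2$, with $u>u_0-O(s)$, and hence $\ell_-\in O$. In all remaining cases both sides of (7) vanish.

Integrate (7) with respect to $M^{f+s\xi}$. By universality, the law of $\ell_-$ and the law of $\ell_+$ are the same as under $M^f$. Hence $\int G_s(\ell_-)\,dM^f$ is the same for all small rational $s$, and

$$\int\partial_sG_s(\ell_-)\big|_{s=0}\,dM^f=0. \tag{8}$$

The integrand is linear in the values of $\xi$ and $d\xi$ at the collision point, with bounded coefficients. As $\mathcal D$ is ample, (8) extends to $\xi=b_1(t)$ for every $b_1\in C_c^\infty(J)$.

*The variation.* Write $\delta$ for $\partial_s|_{s=0}$, and let $q=q^+>0$. The perturbed wall is $\varphi=sb_1(t)$. The collision point moves by $-b_1w^-/q$. The point where the reflected line crosses $W$ therefore moves by

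$$-b_1(w^-+w^+)/q=-2b_1\bar w/q.$$

In particular, $\delta t=-2b_1/u$.

The normal of the perturbed wall is $\nu+sb_1'e$. Modulo terms proportional to $b_1$, differentiation of (1) gives

$$\delta w^+=\frac{2b_1'}{\langle\nu,\nu\rangle}\,\bigl(\bar w^0\nu+q\,\bar e\bigr).$$

With the same convention, $\delta q=2b_1'\bar w^0$ and $\delta\bar w^0=2b_1'\beta q$, so that $\delta u=2b_1'(1-\beta u^2)$. Thus (8) becomes

$$\int_{\{\ell_-\in O\}}\Bigl[-2b_1b_2'\,\frac{\theta(u)}{u}+2b_1'b_2\,(1-\beta u^2)\,\theta'(u)+b_1b_2A\Bigr]dM^f=0,$$

where $A$ is a bounded function that does not depend on $b_1$ or $b_2$.

Exchange $b_1$ and $b_2$, and subtract. The term with $A$ cancels. Choosing $b_1=tb_2$, so that $b_1'b_2-b_1b_2'=b_2^2$, we obtain

$$\int_{\{\ell_-\in O\}}b_2(t)^2\Bigl[\frac{\theta(u)}{u}+(1-\beta u^2)\,\theta'(u)\Bigr]dM^f=0 .$$

By (6), both terms in the bracket are nonnegative. So almost no ray has a collision in $J$ with $u>u_0$. Countably many choices of $u_0$ and $J$ cover all collisions. □

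A ray can stay in the container without collisions by gliding along the wall. The next theorem excludes this possibility too.

**Theorem 4.2.** *If $T>\operatorname{diam}\Pi$, there is no universal measure carried by light rays.*

**Proof.** Suppose that there is one, and fix $f\in\mathcal C$. If a ray has neither collisions nor gliding contacts, then $\lambda=0$, by Proposition 2.3 and the nonnegativity of $\lambda$. Such a ray is straight. A straight light ray cannot begin and end in $\overline\Pi$, since $T>\operatorname{diam}\Pi$.

By Theorem 4.1, almost every ray therefore has a gliding contact, and hence glides during an open interval. So there is a rational $t_*\in(0,T)$ such that

$$M^f\{\text{the ray has a gliding contact at }t_*\}>0. \tag{9}$$

For $d=1$ this is already absurd, because the wall is slower than light. Let $d\ge2$.

*Case (A).* Use $(t,\gamma)$ as coordinates on $W$, whose time slices are spacelike. A causal null vector $w$ tangent to $W$ corresponds to a covector $-\mathcal H\,dt+\zeta\,d\gamma$ with $\zeta\ne0$. The function $\mathcal H(t,\gamma,\zeta)$ is smooth and positively homogeneous of degree one in $\zeta$. Null geodesics, parametrized by $t$, obey Hamilton's equations with Hamiltonian $\mathcal H$. They define a time-dependent flow on the bundle $S^*\Gamma$ of covector directions.

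We regard functions on $S^*\Gamma$ as homogeneous of degree zero. When such a function is evaluated on a ray at a given time, we set it equal to zero unless the ray is tangent to $W$ at that time.

By (9), there is an open set $O\subset S^*\Gamma$ that is occupied with positive probability at time $t_*$, and whose closure lies over a coordinate chart and in the region $a>0$. Let $\omega\ne0$ be the law of the state at time $t_*$, restricted to $O$. Choose $J=(t_0,t_1)\ni t_*$ so short that the geodesics through $\overline O$ keep $a>0$ on $\overline J$. By Proposition 2.3, a ray that shares a state with one of these geodesics follows it throughout $\overline J$.

Let $G\in C_c^\infty(O)$. Denote by $G_t$ and $\omega_t$ the results of transporting $G$ and $\omega$ by the flow from $t_*$ to $t$.

Take $\xi\in\mathcal D$ supported in $\Gamma\times J$. Identify $W$ with the wall of $f+s\xi$ by a normal displacement

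$$\mathbf x\mapsto\mathbf x+c_s(\mathbf x)\,\nu(\mathbf x),\qquad c_s=\frac{s\,\xi}{\langle\nu,\nu\rangle}+O(s^2).$$

This map is the identity outside the support of $\xi$. The induced metrics $I_s$ on $W$ satisfy

$$\delta I_s(w,w)=\frac{2\xi\,\varphi''(w,w)}{\langle\nu,\nu\rangle}.$$

Let $\mathcal H_s$ be the corresponding Hamiltonians. Differentiating the condition that $-\mathcal H_s\,dt+\zeta\,d\gamma$ be null for $I_s$, we find

$$\delta\mathcal H_s=-\frac{\delta I_s(w,w)}{2w^0}=\xi\alpha,\qquad \alpha=\frac{a}{\langle\nu,\nu\rangle\,w^0}.$$

The function $\alpha$ is homogeneous of degree one and positive where $a>0$.

Let $\Theta_s$ be the flow of $\mathcal H_s$ from $t_0$ to $t_1$. For small $s$, the perturbed geodesics that end in the support of $G_{t_1}$ still have $a>0$ on $\overline J$. By Proposition 2.3, on every light ray of $f+s\xi$ the value of $G_{t_1}$ at time $t_1$ equals the value of $G_{t_1}\circ\Theta_s$ at time $t_0$. Universality now shows that $\int G_{t_1}\circ\Theta_s\,d\omega_{t_0}$ is the same for all small rational $s$. Differentiating at $s=0$ gives

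$$\int_J dt\int\{\xi\alpha,G_t\}\,d\omega_t=0,$$

where $\{A,B\}=\partial_\zeta A\cdot\partial_\gamma B-\partial_\gamma A\cdot\partial_\zeta B$.

As $\mathcal D$ is ample, we may take $\xi=b(t)k(\gamma)$ with any $b\in C_c^\infty(J)$ and $k\in C^\infty(\Gamma)$. Letting $b$ tend to the delta function at $t_*$, we obtain

$$\int\{k\alpha,G\}\,d\omega=0$$

for all $k$ and $G$, with $\alpha$ evaluated at $t_*$. Apply this to the pairs $(1,\gamma_iG)$ and $(\gamma_i,G)$, where $\gamma_i$ is a local coordinate, smoothly extended to $\Gamma$. Since

$$\{\alpha,\gamma_iG\}-\{\gamma_i\alpha,G\}=\partial_{\zeta_i}(\alpha G),$$

we get $\int\partial_{\zeta_i}(\alpha G)\,d\omega=0$. Finally, take $G=\zeta_iG_0/\alpha$ with $G_0\in C_c^\infty(O)$, and sum over $i=1,\dots,d-1$. Euler's identity yields

$$(d-1)\int G_0\,d\omega=0.$$

Thus $\omega=0$, a contradiction.

*Case (B).* We let the wall withdraw from the gliding rays and then strike them. Choose $B\in C_c^\infty((0,5))$ that is concave on $[0,1]$, negative on $[1,2]$, and satisfies $B(s)=s-3$ on $[2,4]$. Put

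$$b_0(t)=\varepsilon\tau\,B\bigl((t-t_*)/\tau\bigr).$$

Choose $b\in\mathcal D$ supported in $(t_*,t_*+5\tau)$ with $\|b-b_0\|_{C^2}\le\tau^2$. Fix $\varepsilon>0$ so small that, for all small $\tau$, the cycle $g=f+b$ belongs to $\mathcal C$ and its wall speed stays uniformly below $1$. This is possible because $\mathcal U$ is $C^1$-open. The constants below do not depend on $\tau$.

For a ray of $g$ put $y(t)=\varphi(\mathbf x(t))$, where $\varphi$ still refers to $f$. The contacts of the ray are the zeros of $y-b$. By (9), universality, and Theorem 4.1 applied to $g$, there is a ray of $g$ without collisions for which $y(t_*)=\dot y(t_*)=0$.

On $[t_*,t_*+\tau]$ we have $\ddot b\le\tau^2$. So the quantity $a$ for the cycle $g$ satisfies

$$a/(w^0)^2=-\varphi''(\dot{\mathbf x},\dot{\mathbf x})+\ddot b\le C.$$

By Proposition 2.3, $0\le d\lambda\le Cw^0dt$ on this interval, and hence $|\ddot x|\le C$. Afterwards $\ddot x=0$ until the next contact. Thus, up to the first contact in $[t_*+\tau,t_*+4\tau]$,

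$$y-b=-\varepsilon\tau B+O(\tau^2),\qquad \dot y-\dot b=-\varepsilon B'+O(\tau).$$

For small $\tau$ such a contact must occur, since $B(4)>0$. At this contact $B=O(\tau)$, so the argument of $B$ is close to $3$, and $\dot y-\dot b=-\varepsilon+O(\tau)\ne0$. The contact is therefore a collision, a contradiction. □

**Remark.** The strict inequality for $T$ cannot be dropped from Theorem 4.2. In an interval of length $T$, a photon can leave one end at time $0$ and reach the other at time $T$, whatever the cycle.

## 5. A spectral gap for relativistic billiards

Universal measures arise from densities whose evolution hardly depends on the cycle. The finite speed of light is essential here: it makes the space of rays compact even when the energy tends to infinity.

**Proposition 5.1.** *Let $\mathcal C$ be a rich family, and let $\psi^{(j)}$ be probability densities on $Z$ such that*

$$\|U_g\psi^{(j)}-U_{g'}\psi^{(j)}\|_1\to0\qquad\text{for all }g,g'\in\mathcal C. \tag{10}$$

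*Then, along a subsequence, the laws of the trajectories converge to a universal measure. This measure is carried by light rays if $m=0$, or if each $\psi^{(j)}$ vanishes on $\{E\le j\}$.*

**Proof.** Let $M_j^g$ be the law of the trajectory for the cycle $g$ and the initial density $\psi^{(j)}$. The spaces $\mathcal R_g$ are compact and $\mathcal C$ is countable. So along a subsequence $M_j^g\to M^g$ weakly for every $g$.

Suppose that $g-g'$ is supported in $\Gamma\times(t_0,t_1)$. The trajectories for $g$ and $g'$ coincide on $[0,t_0]$. On $[t_1,T]$ they are given by one and the same function of the final state. By (10), the total variation distance between the laws of these final parts tends to zero. Restriction to a subinterval is continuous, so the limit is universal.

If $m=0$, all trajectories are light rays. If $E(0)>j$, then (4) gives $1-|\dot x|^2\le Cm^2/j^2$. In both cases the last statement of Proposition 2.1 shows that the limit is carried by light rays. □

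**Theorem 5.2.** *Let $T>\operatorname{diam}\Pi$, and let $\mu$ be nondegenerate.*

1. *There are $\rho\in(0,1)$ and $R\ge0$ such that*
$$\|P\chi\|_2\le\rho\,\|\chi\|_2\qquad\text{whenever }\chi\in L^2(Z)\text{ vanishes on }\{E\le R\}. \tag{11}$$
*If $m=0$, one can take $R=0$, so that $\|P\|<1$.*
2. *If $h\in L^2(Z)$ and $U_fh=h$ for $\mu$-almost every $f$, then $h=0$.*

**Proof.** Suppose that the first statement fails. Then there are unit vectors $\chi_j$ with $\|P\chi_j\|_2^2\ge1-2^{-j}$, and for $m>0$ they can be chosen to vanish on $\{E\le j\}$. Replacing $\chi_j$ by $|\chi_j|$, we may assume that $\chi_j\ge0$. By unitarity,

$$\int\|U_f\chi_j-P\chi_j\|_2^2\,d\mu(f)=1-\|P\chi_j\|_2^2\le2^{-j}.$$

Hence $\|U_f\chi_j-P\chi_j\|_2\to0$ for almost every $f$. By Proposition 3.1, this holds for all $f$ in some rich family. The densities $\psi^{(j)}=\chi_j^2$ then satisfy (10), because

$$\|U_g\chi_j^2-U_{g'}\chi_j^2\|_1\le2\,\|U_g\chi_j-U_{g'}\chi_j\|_2. \tag{12}$$

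Proposition 5.1 gives a universal measure carried by light rays. This contradicts Theorem 4.2.

For the second statement, suppose that $h\ne0$. The density $\psi=|h|^2/\|h\|_2^2$ is invariant under every cycle of a rich family. Fix a cycle $f$ in this family. Apply Proposition 5.1 to the constant sequence $\psi$, and then Theorem 4.1. Together with Proposition 2.2, they show that almost every state $(x,p)$ in $\{\psi>0\}$ moves freely throughout the cycle $f$.

The set $\{\psi>0\}$ is invariant, so $x+nTp/E\in\Pi$ for all $n\ge0$. This forces $p=0$. Thus $\{\psi>0\}$ is a null set, a contradiction. □

## 6. Gibbs entropy and energy of a relativistic gas

We can now prove the main result.

**Theorem 6.1.** *Let $\Pi\subset\mathbb R^d$, $d\ge1$, be a bounded domain with $C^\infty$ boundary, and let $m\ge0$. Let the wall perform independent cycles of duration $T>\operatorname{diam}\Pi$ with a common nondegenerate law $\mu$. Then there is $\kappa>0$ with the following properties.*

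1. *For almost every sequence of cycles and almost every initial state of a particle,*
$$\liminf_{n\to\infty}\frac1n\log E(nT)\ge\frac{\kappa}{d}.$$
2. *For every number $N$ of particles and every bounded initial probability density on $Z^N$, the Gibbs entropy $H_n$ defined in Section 3 is nondecreasing, and*
$$\liminf_{n\to\infty}\frac{H_n}{n}\ge\kappa .$$

**Proof.** Take $\rho$ and $R$ from Theorem 5.2, and put $\kappa=2\log(1/\rho)$. Let $S=\{E>R\}$. Its complement $S^c$ has finite volume.

*Almost every particle eventually stays in $S$.* The states $z_n$ of one particle at the times $nT$ form a Markov chain. Its transition operator is $Q=P^*$, and (11) gives $\|1_SQ\|\le\rho$. Let $h(z)$ be the probability that the chain started at $z$ visits $S^c$ infinitely often. Summing over the time of the first visit, we get

$$0\le h\le\sum_{n\ge0}(1_SQ)^n1_{S^c}\in L^2(Z).$$

Moreover $Qh=h$, and so

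$$\int\|h\circ F_f-h\|_2^2\,d\mu(f)=2\|h\|_2^2-2(Qh,h)=0. \tag{13}$$

By the second part of Theorem 5.2, $h=0$.

*The gas eventually avoids sets of small volume.* Now let $z_n\in Z^N$ be the state of the gas, with bounded initial density $\psi$. Note that $\psi\in L^2$. Fix $0<c<\kappa$, and let $A_n\subset Z^N$ be any measurable sets of volume at most $Ce^{cn}$. We claim that

$$\text{almost surely, }z_n\notin A_n\text{ for all large }n. \tag{14}$$

For $\Psi\in L^2(Z^N)$, let $\Psi^\sharp(z)$ be the $L^2$ norm of $\Psi(z,\cdot)$ in the last $N-1$ particles. For $N=1$ this means $\Psi^\sharp=|\Psi|$. Minkowski's inequality gives $(P_N\Psi)^\sharp\le P\Psi^\sharp$. Hence $\|P_N1_{S'}\|\le\rho$, where $S'=S\times Z^{N-1}$. For $n\ge k$ it follows that

$$\mathbb P\{z_k,\dots,z_{n-1}\in S',\ z_n\in A_n\}=\int_{A_n}(P_N1_{S'})^{n-k}\psi_k\le C^{1/2}e^{cn/2}\rho^{\,n-k}\|\psi\|_2 .$$

For fixed $k$ the right side is summable in $n$. By the Borel–Cantelli lemma, (14) holds on the event that $z_n\in S'$ for all $n\ge k$. By the first step, the union of these events over $k$ has probability one. This proves the claim.

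*Energy.* Take $N=1$, an everywhere positive bounded density $\psi$, and $A_n=\{E\le e^{cn/d}\}$. Then (14) and Fubini's theorem give the first statement, as $c<\kappa$ is arbitrary.

*Entropy.* Take $A_n=\{\psi_n>e^{-cn}\}$, which has volume at most $e^{cn}$. By (5),

$$H_n+\log\Lambda\ge cn\,\mathbb P\{z_n\notin A_n\}.$$

By (14) the probability tends to one. This gives the lower bound in the second statement. Monotonicity was shown in Section 3. □

**Remarks.** 1. No counterpart of the integral condition of [5] is needed, and $\mu$ may be invariant under time reversal. The direction of time enters only through the independence of the initial state from the future motion of the wall.

2. Take a star-shaped container as in Section 3, for example a ball, with $T>\operatorname{diam}\Pi$ and the Gaussian homothetic pulsations of case (B). Then Proposition 3.2 and Theorem 6.1 both apply. With the same wall motion, the entropy grows at most logarithmically in Newtonian mechanics and at least linearly in relativistic mechanics.

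Finally, the noise need not involve infinitely many different cycles.

**Theorem 6.2.** *Let $\Pi$, $m$ and $T$ be as in Theorem 6.1, and let $\mathcal U$ be as in (A) or (B). There are finitely many cycles $g_0,\dots,g_k\in\mathcal U$ with the following property. For every law $\mu$ that gives positive mass to each of them, there are $\kappa>0$ and a set $Z_0\subset Z$ of finite volume such that:*

- *the first conclusion of Theorem 6.1 holds for almost every initial state outside $Z_0$;*
- *the second holds for bounded densities carried by $(Z\setminus Z_0)^N$.*

*If $m=0$, one can take $Z_0$ empty.*

**Proof.** Enumerate a rich family in $\mathcal U$ as $g_0,g_1,\dots$. We claim that for some $k\ge1$,

$$\max_{i\le k}\|U_{g_i}\chi-U_{g_0}\chi\|_2\ge\|\chi\|_2/k$$

for all $\chi\in L^2(Z)$ vanishing on $\{E\le k\}$, and for all $\chi\in L^2(Z)$ if $m=0$. Otherwise there is a unit vector $\chi_k$ violating this inequality for every $k$. By (12), the densities $|\chi_k|^2$ satisfy (10). This contradicts Proposition 5.1 and Theorem 4.2.

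The identity

$$\|\chi\|_2^2-\|P\chi\|_2^2=\frac12\iint\|U_f\chi-U_g\chi\|_2^2\,d\mu(f)\,d\mu(g)$$

now gives (11) for every $\mu$ that charges $g_0,\dots,g_k$.

Define $h$ as in the proof of Theorem 6.1. As before, $h\in L^2(Z)$, and by (13) it is almost surely constant along the chain. By Lévy's zero–one law, $h(z_n)$ converges to the indicator of the event that $S^c$ is visited infinitely often. Hence $h$ is the indicator of a set $Z_0$, which has finite volume because $h\in L^2$. If $m=0$, then $S^c$ is null and $h=0$.

A particle that starts outside $Z_0$ almost surely stays in $S$ from some time on. The rest of the proof of Theorem 6.1 applies without change. □
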